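# Random Projection is Anchored Ridge Regularization: An Exact Law for Ensembles of Convex Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly what a Gaussian random projection does to a linear classifier trained by convex minimization. Let the projection dimension be drawn from one explicit distribution, with mean about $r^2$ and standard deviation about $\sqrt2\,r$. Then the classifier learned from the projected data has the same distribution as a data space classifier that is ridge-regularized towards a single Gaussian vector. The identity has no error term, and it holds for every training set, convex loss and data dimension. It therefore identifies every such ensemble, of any size and with any combination rule, with a data space ensemble.

For a fixed projection dimension and a smooth loss we obtain the exact law by conditioning on a random count of degrees of freedom. We also bound, with no explicit dependence on the data dimension, the difference in generalization error between a finite ensemble and one deterministic data space classifier. For spherical Gaussian classes the identity gives the finite sample law of the error of a convex classifier, and a central limit theorem for the error of regularized logistic regression.

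**Keywords:** Random Projections, Ensemble Learning, Implicit Regularization, Support Vector Machines, Integral Geometry

## 1. Introduction

When features outnumber observations, one can project the data at random to a few dimensions, train a classifier there, and combine many such classifiers. Durrant and Kabán [4], building on [10], explained why this works for Fisher's linear discriminant (FLD): the averaged ensemble is a data space FLD with a regularized covariance estimate. They asked for similar guarantees for generic linear classifiers. Their argument starts from the closed form of FLD, and neither the support vector machine (SVM) nor logistic regression has one.

The quadratic case is now well understood. Sufficient ensemble sizes are known [6], and the ensemble is asymptotically a ridge estimator [12, 8]. Exact expectations are available if the Gaussian projection is replaced by a determinantal one of random size [3]. For other losses there are approximation bounds, which apply when the projection is large enough to nearly preserve the learning problem [13, 7]. The closest description of the regularizing regime is that of Loureiro et al. [9]. They find the limiting error of ensembles with convex losses, under a Gaussian data model in which all dimensions grow proportionally.

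Here we show that the question has an exact answer, which needs neither a data model nor a limit. A learner given about $r^2$ random features behaves like a learner given one random feature together with all the original features, where the weights on the original features may have norm at most $r$ times the weight on the random one. For the right distribution of the number of features, the two learned classifiers have the same law.

This data space problem has precedents. Regularizing ensemble members towards random points is called *anchoring* in [14]. The problem is also essentially the auxiliary problem of Gordon's inequality [5] and the convex Gaussian min-max theorem [19]. That theorem compares tails of optimal values up to a factor of two, and reaches minimizers through events that raise the optimal value. We obtain equality in law of the minimizers themselves.

Our proof matches a Kac–Rice calculation with the volume element of a tube. The same correspondence underlies Taylor's Gaussian kinematic formula [18] and the kinematic formulae for cones [16, 1]. For unpenalized learners, the equality of optimal values can be read from the latter. To the best of our knowledge, the identity between the learned classifiers and its conditional form are new.

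Section 2 defines the two learners, Section 3 states the results, and Section 4 proves them. We close with remarks and open questions.

## 2. Preliminaries

Fix a training set $\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\{-1,1\}$. It enters only through a proper, lower semicontinuous, convex function $F:\mathbb R^d\to(-\infty,\infty]$. Examples are:

- $F(w)=\sum_i\ell(y_iw^Tx_i)$ for a convex loss $\ell$, such as the hinge or logistic loss;
- $F(w)=0$ if all $y_iw^Tx_i\ge1$, and $F(w)=\infty$ otherwise, for the hard margin SVM;
- $F(w)=\frac12w^T\hat\Sigma w-w^T(\hat\mu_1-\hat\mu_0)$ for FLD, with the usual sample covariance and class means.

An intercept can be minimized out of $F$ and recovered afterwards from $w$. Fix a penalty $\alpha\ge0$.

**The projected learner.** Let $R$ be a $k\times d$ matrix with i.i.d. $\mathcal N(0,1)$ entries, and put

$$\hat u=\arg\min_{u\in\mathbb R^k}\Big\{F(R^Tu)+\frac\alpha2\|u\|^2\Big\},\qquad \hat w_k=R^T\hat u,\qquad \hat t_k=\|\hat u\|.\tag{2.1}$$

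In the examples this uses only the projected points $Rx_i$. A query $x$ receives the score $\hat u^TRx=\hat w_k^Tx$. For $k=0$ the only candidate is $w=0$.

**The anchored learner.** Let $g\sim\mathcal N(0,I_d)$ and $r>0$, and put

$$(\tilde w,\tilde t)=\arg\min_{w,\,t}\Big\{F(w)+\frac\alpha2t^2:\ \|w-tg\|\le rt\Big\}.\tag{2.2}$$

For each $t$ this is ridge regularization in constraint form, centred at $tg$.

If $\alpha=0$ we select the minimizer with least $\|u\|$, respectively least $t$. A problem with no minimizer of finite value returns the symbol $\dagger$. Lemma 4.1 shows that the outputs are well defined.

**The projection dimension.** Draw $\xi\sim\mathcal N(r,1)$. Set $K=0$ if $\xi\le0$, and $K=1+\mathrm{Poisson}(r\xi)$ otherwise. The mean and variance of $K$ are $r^2+O(1)$ and $2r^2+O(1)$. Write $\omega_k$ for the area of the unit sphere in $\mathbb R^k$. Integrating over $\xi$ gives, for $k\ge1$,

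$$\pi_k:=\Pr\{K=k\}=\frac{(2\pi)^{(k-1)/2}}{\omega_k\,(k-1)!}\,r^{k-1}e^{-r^2/2}=\frac{r^{k-1}e^{-r^2/2}}{2^{(k+1)/2}\,\Gamma(\frac{k+1}2)}.\tag{2.3}$$

Also $\pi_0=\Phi(-r)$, where $\Phi$ is the standard Gaussian c.d.f. This law does not involve $F$, $\alpha$ or $d$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\varphi_d$ for its density.

## 3. Theory

We prove four theorems. The first is the identity between the two learners, and the second refines it to each fixed projection dimension. The third links a finite ensemble to a single data space classifier. The fourth treats random training sets with Gaussian classes.

**Theorem 3.1 (Regularization).** *For every $d$, every $F$ as above, every $\alpha\ge0$ and every $r>0$,*

$$(\hat w_K,\hat t_K)\ \overset{d}{=}\ (\tilde w,\tilde t),$$

*including the outcome $\dagger$. Moreover, for fixed $k\ge1$ and $r=\sqrt k$, there is a probability measure $\gamma_k\le\sqrt{4\pi k}\,\gamma$ such that the anchored learner with $g\sim\gamma_k$ has exactly the law of $(\hat w_k,\hat t_k)$.*

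Take $M$ independent projected learners, each with its own $K$, and $M$ independent anchored learners. By the theorem the two ensembles have the same law on every training set. Their generalization errors therefore have the same law for every data distribution, whether the members are combined by averaging, by majority vote or in any other way.

For FLD with $\alpha=0$ and $\hat\mu_1-\hat\mu_0$ outside the range of $\hat\Sigma$, a non-zero anchored solution has the form

$$\tilde w=(\hat\Sigma+\lambda I)^{-1}(\hat\mu_1-\hat\mu_0+\lambda\tilde tg)$$

for a random multiplier $\lambda>0$. The regularization found in [4] for the average is thus already present in each member. The next theorem relates the multiplier to the projection dimension.

**Theorem 3.2 (Exact law for a fixed dimension).** *Let $F$ be twice continuously differentiable with $\nabla F(0)\ne0$, and let $\alpha,r>0$. When $\tilde t>0$, put $z=\nabla F(\tilde w)$, $H=\nabla^2F(\tilde w)$ and $\lambda=\|z\|/(r\tilde t)$. Then $\lambda>0$ and*

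$$\tilde w=\arg\min_w\Big\{F(w)+\frac\lambda2\|w-\tilde tg\|^2\Big\}.$$

*Let $P$ be the orthogonal projector onto $z^\perp$, and let $\eta_1,\dots,\eta_d\ge0$ be the eigenvalues of*

$$H_*=P\Big(H-\frac{H\tilde w\tilde w^TH}{\alpha\tilde t^2+\tilde w^TH\tilde w}\Big)P.$$

*Set $J=0$ if $\tilde t=0$. Otherwise set, with summands independent given $g$,*

$$J=1+\mathrm{Poisson}\Big(\frac\alpha\lambda\Big)+\sum_{j=1}^d\mathrm{Bernoulli}\Big(\frac{\eta_j}{\eta_j+\lambda}\Big).\tag{3.1}$$

*Then $(J,\tilde w,\tilde t)\overset d=(K,\hat w_K,\hat t_K)$. In particular, for every $k$ and $r$, the anchored learner conditioned on $J=k$ has the law of the $k$-dimensional projected learner.*

We next consider ensembles of fixed dimension whose members are normalized as $\hat a_k=\hat w_k/\hat t_k$. Each member then reports the signed distance of the projected query from its own hyperplane. For $c\in\mathbb R$ define

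$$S(c)=\text{closure of }\Big\{a:\ F(ta)+\frac\alpha2t^2\le c\ \text{ for some }t>0\Big\}.$$

This set is convex, because the map $(w,t)\mapsto w/t$ preserves convexity on $t>0$. Write $\Pi_S$ for the nearest point map of a closed convex set $S$.

**Theorem 3.3 (Generalization error of a finite ensemble).** *Fix $k\ge1$. Suppose that (2.1) almost surely has a solution with $\hat t_k>0$. If $\alpha=0$, suppose also that $\hat w_k$ is almost surely not a global minimizer of $F$. Let $c$ be a median of the optimal value of (2.1), and put*

$$S=S(c),\qquad a_S=\mathrm E\,\Pi_S(g),\qquad L_k=\log(137k),\qquad \epsilon_k=2(kL_k)^{1/4}+3\sqrt{L_k}.$$

*(i) We have $|\mathrm E\,\mathrm{dist}(g,S)-\sqrt k|\le\sqrt{L_k}$, and there is a coupling with $\mathrm E\|\hat a_k-\Pi_S(g)\|^2\le\epsilon_k^2$. In particular $\|\mathrm E\hat a_k-a_S\|\le\epsilon_k$.*

*(ii) Let $\bar a$ be the average of $M$ independent copies of $\hat a_k$. Let $(x,y)$ be an independent query with finite $\Sigma=\mathrm E\,xx^T$. For every $\tau>0$,*

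$$\big|\Pr\{y\bar a^Tx\le0\}-\Pr\{ya_S^Tx\le0\}\big|\le\Pr\{|a_S^Tx|\le\tau\}+\frac1{\tau^2}\Bigg(\sqrt{\frac{\mathrm{Tr}\,\Sigma}M}+\epsilon_k\sqrt{\lambda_{\max}(\Sigma)}\Bigg)^2.$$

Ordinary norm regularization selects $\Pi_S(0)$, the shortest classifier that attains the training objective $c$. Up to $\epsilon_k$, the converged ensemble selects the Gaussian average of the same map. The role of $k$ is to set the level $c$.

The natural scale of $a_S$ is $\sqrt k$. Part (i) gives $\|a_S\|\le\sqrt k+\sqrt{L_k}$. If $F$ is $G$-Lipschitz and $\alpha>0$, every point of $S$ has squared norm at least $2\alpha(F(0)-c)/G^2$, and the usual scaling $R/\sqrt k$ makes $\alpha$ proportional to $k$. With $\tau=\tau_0\sqrt k$, the last term in (ii) is of order

$$\frac1{\tau_0^2}\Bigg(\frac{\mathrm{Tr}\,\Sigma}{Mk}+\lambda_{\max}(\Sigma)\sqrt{\frac{L_k}k}\Bigg).$$

The first summand agrees with the ensemble size of order $d/k$ that [4] found sufficient in experiments.

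The Gaussian matrix in Theorem 3.1 can also be the noise in the training data. Suppose that the $y_ix_i$ are i.i.d. $\mathcal N(\mu,I_{k+1})$ with $\Delta=\|\mu\|>0$. This is what a member sees after an orthonormal projection of spherical Gaussian classes. Let $\hat\beta$ minimize $\sum_i\ell(y_i\beta^Tx_i)+\frac\alpha2\|\beta\|^2$, with $\alpha>0$. Let $\hat b$ be its coordinate along $\mu$, and $\hat t$ the norm of the remainder. For $\hat\beta\neq0$ its generalization error is

$$\mathcal E(\hat b,\hat t)=\Phi\Big(-\Delta\hat b\big/\sqrt{\hat b^2+\hat t^2}\Big).$$

**Theorem 3.4 (Gaussian classes).** *(i) Let $\ell:\mathbb R\to\mathbb R$ be convex, and replace $k$ by $K$. For every $N$, the pair $(\hat b,\hat t)$ has exactly the law of the minimizing $(b,t)$ in*

$$\min_{b,\ t,\ \|v\|\le rt}\ \sum_{i=1}^N\ell(bs_i+tg_i+v_i)+\frac\alpha2(b^2+t^2),\tag{3.2}$$

*where the $s_i\sim\mathcal N(\Delta,1)$ and $g_i\sim\mathcal N(0,1)$ are independent scalars.*

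*(ii) Let $\ell(m)=\log(1+e^{-m})$, $\alpha=\alpha_0N$ and $k=\lfloor\kappa N\rfloor$, with $\alpha_0,\kappa,\Delta>0$ fixed. Then $\sqrt N(\hat b-b_*,\hat t-t_*)$ converges in law to a centred Gaussian. The centre is given by (4.7) and the covariance by (4.8). Consequently $\sqrt N\big(\mathcal E(\hat b,\hat t)-\mathcal E(b_*,t_*)\big)$ is asymptotically a centred Gaussian.*

The first order limit in (ii) is known; see for example [11]. Part (ii) shows that the identity also captures fluctuations, at a deterministic dimension.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We reduce to a smooth problem, compute the density of each learner, and compare the two. The reduction is the following lemma, proved in Appendix A.

**Lemma 4.1 (Reduction).** *Both outputs are unique, and a solution of (2.2) satisfies $\|\tilde w-\tilde tg\|=r\tilde t$. If the identity of Theorem 3.1 holds for all convex $F\in C^2$ and all $\alpha>0$, then it holds in general.*

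So let $F\in C^2$ and $\alpha>0$, and put $z_0=\nabla F(0)$. If $z_0=0$ both learners return zero. Assume $z_0\ne0$.

For $a\in\mathbb R^d$, the function

$$\chi_a(t)=a^T\nabla F(ta)+\alpha t$$

has derivative at least $\alpha$. It has a positive zero $t(a)$ exactly when $a$ lies in the half-space $\Omega=\{a:a^Tz_0<0\}$. By the implicit function theorem, $t(\cdot)$ is $C^1$ on $\Omega$.

For any $(a,t)$ with $z:=\nabla F(ta)\ne0$, write

$$H=\nabla^2F(ta),\qquad n=\frac z{\|z\|},\qquad P=I-nn^T,\qquad H_a=H-\frac{Haa^TH}{\alpha+a^THa}.$$

The matrix $H_a$ is positive semi-definite by Cauchy–Schwarz. At $t=t(a)$ we have $a^Tz=-\alpha t<0$, so $z\ne0$. There we define

$$h=\frac{\alpha t}{\|z\|}=-a^Tn,\qquad Q=\frac t{\|z\|}PH_aP,$$

and non-negative coefficients $G_k(a)$ by

$$e^{qh}\det(I+qQ)=\sum_{k\ge1}G_k(a)\,q^{k-1}.\tag{4.1}$$

**Lemma 4.2 (Density of the projected learner).** *For $k\ge1$, almost surely $\hat a_k\in\Omega$ and $\hat t_k=t(\hat a_k)$. The density of $\hat a_k$ on $\Omega$ is*

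$$p_k(a)=\frac{\omega_k\,(k-1)!}{(2\pi)^{(k-1)/2}}\ \varphi_d(a)\,G_k(a).$$

*Proof.* Put $A=R^T$ and $Z(u)=A^T\nabla F(Au)+\alpha u$. This is the gradient of a strongly convex $C^2$ function, so it is a $C^1$ diffeomorphism of $\mathbb R^k$, and its zero is $\hat u$. Almost surely $A^Tz_0\ne0$, and then $\hat u\ne0$. The equation $\hat u^TZ(\hat u)=0$ gives $\chi_{\hat a_k}(\hat t_k)=0$, which proves the first claim.

Let $f$ be continuous with compact support in $\{(a,t):t>0,\ \nabla F(ta)\ne0\}$. Let $\delta_\varepsilon$ denote the $\mathcal N(0,\varepsilon I)$ density in any dimension. The substitution $u\mapsto Z(u)$ and bounded convergence give

$$\mathrm Ef(\hat a_k,\hat t_k)=\lim_{\varepsilon\to0}\mathrm E\int f\Big(\frac{Au}{\|u\|},\|u\|\Big)\,\delta_\varepsilon(Z(u))\,\det\big(\alpha I+A^T\nabla^2F(Au)A\big)\,du.$$

By rotational invariance, the expectation of the integrand depends only on $t=\|u\|$. So take $u=te_1$ and write $A=[a,B]$. Then $Z(u)=(\chi_a(t),B^Tz)$. Taking a Schur complement, the determinant equals $\chi_a'(t)\det(\alpha I_{k-1}+B^TH_aB)$. In polar coordinates the expression under the limit is therefore

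$$\omega_k\iint f(a,t)\,\varphi_d(a)\,t^{k-1}\ \mathrm E_B\big[\delta_\varepsilon(B^Tz)\det(\alpha I+B^TH_aB)\big]\ \delta_\varepsilon(\chi_a(t))\,\chi_a'(t)\,dt\,da.$$

The vector $B^Tz\sim\mathcal N(0,\|z\|^2I_{k-1})$ is independent of $PB$, and the determinant is a polynomial in $B$. Hence, uniformly on the support of $f$, the inner expectation converges to

$$(2\pi\|z\|^2)^{-(k-1)/2}\ \mathrm E\det(\alpha I+B^TPH_aPB).$$

The measure $\delta_\varepsilon(\chi_a(t))\chi_a'(t)\,dt$ has mass at most one and concentrates at the zero of $\chi_a$. Dominated convergence in $a$ now gives

$$p_k(a)=\omega_k(2\pi)^{-(k-1)/2}\,\varphi_d(a)\ \mathrm E\det(hI_{k-1}+B^TQB).\tag{4.2}$$

Let $e_j(Q)$ be the $j$-th elementary symmetric function of the eigenvalues of $Q$. A $j\times j$ standard Gaussian matrix has expected squared determinant $j!$. After diagonalizing $Q$, the Cauchy–Binet formula therefore shows that each principal $j\times j$ minor of $B^TQB$ has mean $j!\,e_j(Q)$. Thus

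$$\mathrm E\det(hI+B^TQB)=\sum_{j=0}^{k-1}\binom{k-1}j\,j!\,e_j(Q)\,h^{k-1-j}=(k-1)!\,G_k(a).$$

Substituting in (4.2) completes the proof. □

**Lemma 4.3 (Density of the anchored learner).** *We have $\Pr\{\tilde t=0\}=\Phi(-r)$. Otherwise $\tilde a=\tilde w/\tilde t$ lies in $\Omega$ and $\tilde t=t(\tilde a)$. The sub-probability density of $\tilde a$ on $\Omega$ is*

$$\tilde p(a)=e^{-r^2/2}\,\varphi_d(a)\,e^{rh}\det(I+rQ).$$

*Proof.* If $g^Tz_0\ge r\|z_0\|$, then $z_0^Tw\ge0$ for every feasible $w$, and the solution is zero. This event has probability $\Phi(-r)$.

Otherwise the objective initially decreases along the feasible ray $w=t(g-rz_0/\|z_0\|)$, so $\tilde t>0$. Optimality along the ray through the solution gives $\tilde a\in\Omega$ and $\tilde t=t(\tilde a)$. Optimality of $\tilde w$ in the ball of centre $\tilde tg$ and radius $r\tilde t$ gives

$$g=T(\tilde a),\qquad\text{where }T(a):=a+r\,n(a).\tag{4.3}$$

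Conversely, let $a\in\Omega$, $g=T(a)$, $t=t(a)$ and $w=ta$. Every feasible $(w',t')$ satisfies

$$z^Tw'\ge t'(z^Tg-r\|z\|)=t'z^Ta=-\alpha tt'.$$

Since $z^Tw=-\alpha t^2$, it follows that $z^T(w'-w)+\alpha t(t'-t)\ge0$. The pair $(w,t)$ is feasible, so by convexity it solves (2.2). By uniqueness, $T$ is a $C^1$ bijection from $\Omega$ onto $\{g:g^Tz_0<r\|z_0\|\}$, with inverse $g\mapsto\tilde a$.

It remains to compute the Jacobian. Differentiating $\chi_a(t(a))=0$ gives $\nabla t=-(z+tHa)/(\alpha+a^THa)$. The derivative of $a\mapsto\nabla F(t(a)a)$ is then

$$Dz=H(tI+a\nabla t^T)=tH_a-\frac{Haz^T}{\alpha+a^THa},$$

and $Dn=P\,Dz/\|z\|$. Using $\det(I+PX)=\det(I+PXP)$ and $z^TP=0$, we obtain

$$\det DT=\det(I+rQ)>0.$$

Finally $\varphi_d(a+rn)=\varphi_d(a)e^{rh-r^2/2}$, because $a^Tn=-h$. The change of variables formula gives the lemma. □

We can now compare the densities. By (2.3) and Lemma 4.2,

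$$\pi_k\,p_k(a)=e^{-r^2/2}\,\varphi_d(a)\,G_k(a)\,r^{k-1}.\tag{4.4}$$

By (4.1), the sum of (4.4) over $k\ge1$ is $\tilde p(a)$. Both learners put mass $\Phi(-r)$ at zero, and otherwise both return $(t(a)a,t(a))$. With Lemma 4.1 this proves the identity.

For the second assertion, let $F$ and $\alpha$ be general and take $r=\sqrt k$. The standard bound $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$ at $x=k/2$ gives $\pi_k\ge(4\pi k)^{-1/2}$. By the identity, the law of $(\hat w_k,\hat t_k)$ has a density $\rho\le1/\pi_k$ with respect to the law of $(\tilde w,\tilde t)$. Take $\gamma_k(dg)=\rho(\tilde w(g),\tilde t(g))\,\gamma(dg)$. □

### 4.2. Proof of Theorem 3.2

We saw that $z\ne0$ when $\tilde t>0$, so $\lambda>0$. Equation (4.3) reads $z+\lambda(\tilde w-\tilde tg)=0$, which is the stated ridge property.

By the definitions, $rh=\alpha/\lambda$ and $rQ=H_*/\lambda$. Given $\tilde a=a$, the probability generating function of $J-1$ is therefore

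$$q\mapsto\frac{e^{qrh}\det(I+qrQ)}{e^{rh}\det(I+rQ)}.$$

Extracting the coefficient of $q^{k-1}$ and using (4.4) gives

$$\tilde p(a)\,\Pr\{J=k\mid\tilde a=a\}=\pi_k\,p_k(a)\qquad(k\ge1).$$

The events $J=0$ and $K=0$ both have probability $\Phi(-r)$, and on them the output is zero. □

### 4.3. Proof of Theorem 3.3

We use three standard facts about $\gamma$.

- A 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ [2].
- Such a function has variance at most one [2].
- Any probability measure $\nu$ can be coupled with $\gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$ [17].

Take $r=\sqrt k$, $\Lambda=\sqrt{4\pi k}$ and $g\sim\gamma_k$. Let $\tilde c$ be the optimal value of (2.2). By Theorem 3.1, $\tilde a$ has the law of $\hat a_k$, and $c$ is a median of $\tilde c$. In particular $S$ is non-empty.

*The solution is a nearest point.* We have $\tilde a\in S(\tilde c)$ and $\|\tilde a-g\|=r$. If $S(\tilde c)$ met the open ball of radius $r$ about $g$, then (2.2) would have a minimizer with inactive constraint. For $\alpha>0$ this contradicts Lemma 4.1. For $\alpha=0$ that point would be a local, hence global, minimizer of $F$. Then $\tilde w$ would be one too, which is excluded. Hence

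$$\tilde a=\Pi_{S(\tilde c)}(g),\qquad\mathrm{dist}(g,S(\tilde c))=r.$$

*Replacing $\tilde c$ by $c$.* Let $D(g)=\mathrm{dist}(g,S)$. For closed convex sets $S_1\subseteq S_2$, the optimality condition for $\Pi_{S_2}$ gives

$$\|\Pi_{S_1}g-\Pi_{S_2}g\|^2\le\mathrm{dist}(g,S_1)^2-\mathrm{dist}(g,S_2)^2.$$

The sets $S(\cdot)$ are nested, so

$$\|\tilde a-\Pi_S(g)\|^2\le|D(g)^2-r^2|.\tag{4.5}$$

Nesting also shows that each of the events $\{D\le r\}$ and $\{D\ge r\}$ has $\gamma_k$-probability at least $\frac12$. Each therefore has $\gamma$-probability at least $1/(2\Lambda)$. Put $\bar D=\mathrm E_\gamma D$ and $L=2\log(2\Lambda)$, so that $L+1\le L_k$. Concentration gives $|\bar D-r|\le\sqrt L$, which is the first claim. It also gives

$$\mathrm E_{\gamma_k}(D-\bar D)^2\le\int_0^\infty\min\{1,2\Lambda e^{-s/2}\}\,ds=L+2.$$

Thus $\mathrm E_{\gamma_k}(D-r)^2\le4L_k$, and (4.5) yields

$$\mathrm E_{\gamma_k}\|\tilde a-\Pi_S(g)\|^2\le4\sqrt{kL_k}+4L_k.$$

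*Replacing $\gamma_k$ by $\gamma$.* Since $\mathrm{KL}(\gamma_k\|\gamma)\le\log\Lambda$, we can couple $g$ with $g'\sim\gamma$ so that $\mathrm E\|g-g'\|^2\le L_k$. The map $\Pi_S$ is 1-Lipschitz, so the triangle inequality in $L^2$ proves (i).

For (ii), use $M$ independent copies of this coupling to write

$$\bar a-a_S=\frac1M\sum_{i=1}^M\big(\Pi_S(g_i')-a_S\big)+\bar e,\qquad\mathrm E\|\bar e\|^2\le\epsilon_k^2.$$

For fixed $x$, each $x^T\Pi_S(g_i')$ has variance at most $\|x\|^2$. Hence the $L^2$ norm of $(\bar a-a_S)^Tx$ is at most $\sqrt{\mathrm{Tr}\,\Sigma/M}+\epsilon_k\sqrt{\lambda_{\max}(\Sigma)}$. The two scores have the same sign unless $|a_S^Tx|\le\tau$ or $|(\bar a-a_S)^Tx|>\tau$. Markov's inequality completes the proof. □

### 4.4. Proof of Theorem 3.4

Write $\beta=(b,u)$, with $b$ the coordinate along $\mu$. The training margins are $bs_i+(R^Tu)_i$, where $R$ is a $k\times N$ standard Gaussian matrix independent of the $s_i$. Condition on the $s_i$ and apply Theorem 3.1 in $\mathbb R^N$ to

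$$F(w)=\min_b\Big\{\sum_i\ell(bs_i+w_i)+\frac\alpha2b^2\Big\}.$$

The optimal $b$ is a function of $w$ and the $s_i$, so (i) follows.

For (ii) take $r^2=k$. We first prove a limit theorem for (3.2), and then condition on $J=k$.

*Estimating equations.* For $\theta=(b,t,\lambda)$ with $t,\lambda>0$ and scalars $s,g$, let $m$ solve $m+\ell'(m)/\lambda=bs+tg$. Define

$$\psi(s,g;\theta)=\begin{pmatrix}s\ell'(m)+\alpha_0b\\ \ell'(m)^2-\kappa\lambda^2t^2\\ g\ell'(m)+(\alpha_0-\kappa\lambda)t\end{pmatrix},\qquad p(s,g;\theta)=\frac{\alpha_0}\lambda+\frac{\ell''(m)}{\ell''(m)+\lambda}.\tag{4.6}$$

Suppose that $\sum_i\psi(s_i,g_i;\theta)=0$, with $k/N$ in place of $\kappa$, and put $w_i=m_i-bs_i$. The first equation gives $\nabla F(w)=(\ell'(m_i))_i$. The second gives $g=w/t+rn$, and the third gives $\chi_{w/t}(t)=0$. By the converse step in Lemma 4.3, any such root solves (3.2).

We claim that

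$$\mathrm E\,\psi(s,g;\theta_*)=0,\qquad s\sim\mathcal N(\Delta,1),\quad g\sim\mathcal N(0,1)\text{ independent},\tag{4.7}$$

has a unique root $\theta_*=(b_*,t_*,\lambda_*)$, and that its Jacobian $\mathcal J$ there is invertible.

For existence, minimize $\mathrm E\ell(bs+tg+v)+\frac{\alpha_0}2(b^2+t^2)$ over $b$, $t$ and $v=v(s,g)$ with $\|v\|_{L^2}\le\sqrt\kappa\,t$. A minimizer exists by weak compactness. It has $t>0$, because $\mathrm E\,g\ell'(bs)=0$ and $\ell'$ never vanishes. Its first order conditions are (4.7).

For the rest of the claim put $\nu=\lambda t$ and

$$\mathcal L(b,t,\nu)=\mathrm E\min_v\Big\{\ell(bs+tg+v)+\frac{\nu v^2}{2t}\Big\}-\frac{\kappa\nu t}2+\frac{\alpha_0}2(b^2+t^2).$$

Its gradient is $\mathrm E\big(\psi_1,\ \psi_3-\psi_2/(2\lambda t),\ \psi_2/(2\lambda^2t)\big)$. Its Hessian in $(b,t)$ is at least $\alpha_0I$, since $v^2/t$ is jointly convex. Also $\partial_\nu^2\mathcal L=-t^{-2}\,\mathrm E[v^2/(\ell''(m)+\lambda)]<0$, where $v=-\ell'(m)/\lambda$. So the critical point is unique and non-degenerate, which proves the claim.

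Gaussian integration by parts in the third equation of (4.7) gives $\mathrm E\,p(s,g;\theta_*)=\kappa$.

*The unconditioned limit.* Near $\theta_*$, the functions $\psi$ and $p$ are smooth in $\theta$, with derivatives bounded by polynomials in $(s,g)$. Also $k/N=\kappa+O(1/N)$. The classical expansion of estimating equations [20, Section 5.6] gives, with probability tending to one, a root $\theta_N$ satisfying

$$X_N:=\sqrt N(\theta_N-\theta_*)=-\mathcal J^{-1}N^{-1/2}\sum_i\psi(s_i,g_i;\theta_*)+o_P(1).$$

Put $Y_N=N^{-1/2}\big(\sum_ip(s_i,g_i;\theta_N)-k\big)$. Let $(\zeta_\psi,\zeta_p)$ be a centred Gaussian with the covariance of $(\psi,p)$ at $\theta_*$. Then $(X_N,Y_N)$ converges in law to

$$X=-\mathcal J^{-1}\zeta_\psi,\qquad Y=\zeta_p+X^T\nabla_\theta\mathrm Ep(s,g;\theta_*).$$

*Conditioning.* Our $F$ is smooth with $\nabla F(0)\ne0$. By Theorem 3.2, the law at dimension $k$ is obtained by weighting with

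$$W_N=\Pr\{J=k\mid(s_i,g_i)_{i\le N}\}/\pi_k,\qquad\pi_k\sim(4\pi k)^{-1/2}.$$

The matrix $H_*$ differs from $\mathrm{diag}(\ell''(m_i))$ by a matrix of rank at most four. By eigenvalue interlacing, the conditional mean of $J$ is $k+\sqrt N\,Y_N+O(1)$. Its conditional variance is $Nv_*+o_P(N)$, where

$$v_*=\frac{\alpha_0}{\lambda_*}+\mathrm E\frac{\lambda_*\ell''(m)}{(\ell''(m)+\lambda_*)^2}>0.$$

For a sum of independent Bernoulli variables with variance $V$, each point probability differs from the matching Gaussian density by at most $C/V$, with $C$ absolute. This is Platonov's bound; see [15]. It extends to a Poisson summand by taking limits. Hence

$$W_N=\sqrt{2\kappa/v_*}\ e^{-Y_N^2/(2v_*)}+o_P(1).$$

The weights are also uniformly bounded. Fix a small $\varepsilon>0$. If $\alpha/\lambda\ge\varepsilon N$, then $V\ge\varepsilon N$ and the local bound applies. Otherwise, since $\eta_j\le\frac14$, the conditional mean and variance of $J$ are at most $1+\varepsilon N(1+1/(4\alpha_0))$. This is below $k/2$ for large $N$, and Chebyshev's inequality gives $\Pr\{J=k\mid\cdot\}\le2/k$.

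The weighted limit law is therefore that of $X$ tilted by $e^{-Y^2/(2v_*)}$. This is a centred Gaussian with covariance

$$\mathrm{Cov}(X)-\frac{\mathrm{Cov}(X,Y)\,\mathrm{Cov}(X,Y)^T}{\mathrm{Var}(Y)+v_*}.\tag{4.8}$$

Its first two coordinates give the limit for $(\hat b,\hat t)$, and the delta method gives the limit for the error. □

## 5. Remarks

### 5.1. On the effect of $k$

By interlacing, $\sum_j\eta_j/(\eta_j+\lambda)$ is within two of the effective degrees of freedom $\mathrm{Tr}\,H(H+\lambda I)^{-1}$. Taking expectations in (3.1) gives

$$\mathrm E\Big[\Big(\frac\alpha\lambda+\mathrm{Tr}\,H(H+\lambda I)^{-1}\Big)\mathbf 1\{\tilde t>0\}\Big]=r^2+O(1),$$

with an absolute constant. For quadratic $F$, the relation $k=\alpha/\lambda+\mathrm{Tr}\,H(H+\lambda I)^{-1}$ is the asymptotic equation for the implicit ridge parameter in [8]. Theorem 3.2 gives a distributional version at every finite size and for every smooth convex loss.

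### 5.2. On the need for a random dimension and for convexity

Take $F(w)=-w_1$ and $\alpha=1$. Then $\hat t_k$ has the chi distribution with $k$ degrees of freedom, while $\tilde t=(r+g_1)_+$. Comparing power series shows that (2.3) is the only law of $K$ for which Theorem 3.1 holds. Moreover, no radius independent of $g$, random or not, reproduces a fixed $k\ge1$, because $\tilde t$ has an atom at zero.

Convexity cannot be dropped either. For $F(w)=-|w_1|$ the law of $\hat t_K$ is unchanged, but $\tilde t=r+|g_1|$.

### 5.3. The margin after projection

For the hard margin SVM, $1/\hat t_k$ is the margin of the projected training set. For every training set and every $\tau>0$, Theorem 3.1 gives

$$\Pr\{\text{margin in dimension }K\text{ is at least }\tau\}=\Pr\big\{\mathrm{dist}\big(g,\{a:y_ia^Tx_i\ge\tau\ \forall i\}\big)\le r\big\}.$$

The dimension needed to attain a given margin is thus governed by the squared distance from a Gaussian vector to one polyhedron.

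## 6. Discussion and Future Work

We have linked ensembles of Gaussian randomly projected convex linear classifiers to data space learners, as asked for in [4]. With a slightly randomized dimension, each member is exactly an anchored ridge classifier. With a fixed dimension, the normalized ensemble is close to a Gaussian average of minimum distance solutions.

Several cases remain open. The proof uses rotational invariance of both the projection and the penalty, so it does not cover sparse projections, random subspaces of coordinates, or an $\ell_1$ penalty in the projected space. Theorem 3.3 is informative only when the scores of $a_S$ are large compared with the stated error, and we do not know the best order of $\epsilon_k$ for particular losses. Finally, a jointly trained multiclass learner would need several anchors, and we do not know whether an exact identity exists there.

## Appendix

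### A. Proof of Lemma 4.1

Both learners minimize $F(w)+\frac\alpha2t^2$ over a closed convex cone. For (2.1) the cone is $\{(R^Tu,t):\|u\|\le t\}$. On either cone, $\|w\|$ is at most a constant times $t$. Since $F$ has an affine minorant, a minimizer exists whenever $\alpha>0$ and the optimal value is finite.

*Uniqueness.* For (2.1) this follows from strict convexity of $\|u\|^2$. For (2.2), $\tilde t$ is unique by strict convexity if $\alpha>0$, and by convention if $\alpha=0$. If the constraint were inactive we could lower $t$ with $w$ fixed, so it is active. The optimal $w$ therefore form a convex subset of a sphere, which is a single point.

*Removing smoothness.* Let $\alpha>0$. The Moreau envelopes

$$F^j(w)=\min_v\Big\{F(v)+\frac j2\|v-w\|^2\Big\}$$

are convex, have Lipschitz gradients, and increase pointwise to $F$. Convolving with a narrow Gaussian gives smooth convex functions $F_j$ with $|F_j-F^j|\le1/j$.

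Fix either cone. Let $(w_j,t_j)$ and $c_j$ be the solution and optimal value for $F_j$, and let $c$ be the optimal value for $F$. Then $c_j\le c+1/j$. The $F_j$ share an affine minorant, so $(w_j,t_j)$ is bounded along any subsequence on which $c_j$ is bounded above. If it converges to $(w,t)$ along such a subsequence, then for every $i$,

$$F^i(w)+\frac\alpha2t^2\le\liminf_jc_j.$$

Letting $i\to\infty$ gives the same bound for $F$. So if $c<\infty$, the triple $(w_j,t_j,c_j)$ converges to the solution and value for $F$. If $c=\infty$, then $c_j\to\infty$.

By hypothesis the triples have the same law for the two learners. They converge almost surely in the one-point compactification of $\mathbb R^{d+2}$, with $\dagger$ as the point at infinity. Their limits therefore have the same law.

*Removing the penalty.* If $F$ is infinite on the cone, the output is $\dagger$ for every $\alpha$. Otherwise let $(w_\alpha,t_\alpha)$ be the solution for $\alpha>0$. Every $(w,t)$ in the cone satisfies

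$$F(w_\alpha)+\frac\alpha2t_\alpha^2\le F(w)+\frac\alpha2t^2.$$

So every finite cluster point as $\alpha\to0$ minimizes $F$ on the cone. If there is no minimizer, then $t_\alpha\to\infty$. If there is one, let $(w_0,t_0)$ be the one with least $t$. The inequality gives $t_\alpha\le t_0$, and so $(w_\alpha,t_\alpha)\to(w_0,t_0)$. Equality in law passes to the limit as before. □
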